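# The Approximability of Similarity and Distance for Unordered Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two structured data can be compared through the largest part that they share, or through the cheapest way to turn one into the other. When both are defined by the same morphisms, the two optimization problems are equivalent. For unordered trees they are also NP-hard, and their approximability has been open since the 1990s. We determine it for both problems, up to a constant in the exponent. The largest common subtree has no constant-factor approximation unless P = NP. It has no $(\log n)^{1/2-\varepsilon}$-approximation unless NP has quasi-polynomial algorithms, so its best ratio is $(\log n)^{\Theta(1)}$. For the edit distance we give a polynomial-time $2^{O(\sqrt{\log n})}$-approximation, which is deterministic for unit costs and randomized for arbitrary metric costs. Under the same assumption, this exponent is optimal up to a constant factor.

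## 1 Introduction

Most methods of learning from structured data begin by comparing two data. Shin and Shepard (2020) describe such comparisons through *morphisms*, that is, one-to-one partial mappings that preserve structure. Their duality theorem shows that maximizing similarity and minimizing edit distance are the same problem, and their multiple alignment algorithm is efficient whenever that problem is.

For one of their basic examples, the morphisms of Taï (1979) between unordered trees, the problem is NP-hard (Zhang, Statman, and Shasha 1992) and MAX SNP-hard (Zhang and Jiang 1994). One must then approximate, and the published bounds are far apart. Similarity can be approximated within $O(\log^2 n)$ (Halldórsson and Tanaka 1996), later improved to $O(\log n)$ (Akutsu et al. 2013). For the unit-cost distance, the best ratio we know of is $2h+2$ for trees of height $h$ (Fukagawa, Akutsu, and Takasu 2009), which can be linear in $n$. These results leave a constant ratio possible for both problems.

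Our results are as follows.

1. Similarity has no constant ratio unless P = NP. Unless NP has quasi-polynomial algorithms, its ratio is at least $(\log n)^{1/2-\varepsilon}$ (Theorem 1).
2. Distance can be approximated within $2^{O(\sqrt{\log n})}$ in polynomial time, for any height, any degrees and any metric costs (Theorem 2 and Corollary 1).
3. The exponent $\sqrt{\log n}$ of this algorithm is optimal (Theorem 3).

Hence the duality does not preserve approximation. On general trees distance is the harder problem, while on trees with distinct labels similarity is.

## 2 Morphisms of unordered trees

### 2.1 Mathematical notations

- Forests are finite, rooted, labeled and unordered. $|F|$ is the number of nodes of $F$, and $F+G$ is the disjoint union.
- $u>v$ means that $u$ is a proper ancestor of $v$. Roots have depth 0.
- $T_u$ is the *complete subtree* consisting of $u$ and its descendants.
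- A *morphism* $\mu:F\to G$ is a one-to-one partial mapping with $u>u'\Leftrightarrow\mu(u)>\mu(u')$. Nodes in its domain or range are *matched*.
- $n$ is the total number of nodes in the input. Logarithms are binary.

### 2.2 The two problems

> **Maximum similarity (largest common subtree).** Find a label-preserving morphism $\mu:F\to G$ that maximizes $|\mu|$.

> **Edit distance.** Find a label-preserving morphism $\mu:F\to G$ that minimizes the number of unmatched nodes, $\Psi(\mu)=|F|+|G|-2|\mu|$. The minimum is the metric $d(F,G)$.

Allowing substitutions at unit cost changes $d$ by a factor of at most 2. General costs are treated in Section 4.5. Adding a root with one new label to both forests preserves the distance and increases the similarity by one, so we work with forests.

### 2.3 Introductory illustration

Suppose that every label occurs once in each forest. Join two labels if their ancestral relation in $F$ differs from that in $G$. Label-preserving morphisms are the independent sets of this graph, and $d(F,G)$ is twice the size of a minimum vertex cover. The distance therefore has a 2-approximation. The next section shows that, on these same instances, the similarity has no constant ratio.

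## 3 Hardness of similarity

Substituting an instance into itself is a classical way to amplify a gap. It was used for agreement subtrees of three trees by Hein et al. (1996), and Halperin and Krauthgamer (2003) obtained polylogarithmic hardness from a recursive tree construction.

The difficulty here is that a morphism may skip a level, and then match one copy of the inner instance against several copies at once. Our gadget exposes only a small fraction of its copies to such mixing. That fraction still suffices to penalize inconsistent choices.

### 3.1 Weighted morphisms

Let $w(u,v)\ge0$ be integer weights on pairs of nodes of two unlabeled forests, and put $w(\mu)=\sum_{(u,v)\in\mu}w(u,v)$. Call $u$ and $v$ *partners* if $w(u,v)>0$.

**Lemma 1.** *Suppose that the partners of each node are pairwise incomparable. Then one can construct two labeled forests whose maximum similarity is $\max_\mu w(\mu)$. Each has $\sum_{u,v}w(u,v)$ nodes, and every label occurs once in each.*

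*Proof.* For each pair of partners, create labels $(u,v,1),\dots,(u,v,w(u,v))$. Replace each node by a path that carries the labels of all its pairs, each pair's labels in this order. Delete nodes without partners.

A morphism of weight $W$ gives a label-preserving morphism of size $W$. Conversely, consider the pairs $(u,v)$ of which a label-preserving morphism uses some label. A path must be mapped into a chain, so no node lies in two of these pairs. They form a morphism of the original forests, whose weight is at least the number of labels used. □

### 3.2 A gadget for constraint systems

Given a cyclic order and disjoint sets $O_0,O_1$, an *alternation* is a pair of points that are consecutive within $O_0\cup O_1$ and lie in different sets.

**Lemma 2.** *In time polynomial in $M$, one can construct a list $\Pi$ of cyclic orders of $\{1,\dots,M\}$ such that any disjoint $O_0,O_1$ have at least $\min(|O_0|,|O_1|)/8$ alternations on average over $\Pi$.*

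*Proof.* Take a prime $p$ with $M\le p\le2M$. Arrange the $p+1$ points of the projective line over $\mathbb F_p$ in a circle, identify $1,\dots,M$ with some of them, and apply each element of $\mathrm{PGL}_2(p)$. Any three points receive uniformly random distinct positions.

Removing points does not increase the number of alternations, so assume $|O_0|=|O_1|=z\ge1$. Put $\ell=\lceil p/(4z)\rceil$. A given $j\in O_1$ occupies one of the $\ell$ positions after a given $i\in O_0$ with probability $\ell/p\ge1/(4z)$. Conditionally on this, another point of $O_0\cup O_1$ lies between them with probability at most $2z(\ell-1)/(p-1)\le1/2$. Now sum over the $z^2$ pairs. □

Consider $M$ Boolean constraints, each on exactly $q$ distinct variables. Constraint $c$ has satisfying assignments $\alpha_{c,1},\dots,\alpha_{c,Q_c}$, where $Q_c\le Q$. The *value* of the system is the largest fraction of constraints that one assignment satisfies.

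Fix $0<\eta\le1/2$. We construct forests $F_1,G_1$ with distinguished leaves, called *slots*. We also construct a bipartite graph $\Gamma$ on the slots, and a *mass* $\pi$ for each slot.

**Options.** For each $c$, the forest $F_1$ has a chain $u_{c,1}>\dots>u_{c,Q_c}$, and $G_1$ has a chain $v_{c,1}>\dots>v_{c,Q_c}$. The pairs $(u_{c,i},v_{c,i})$ are the *options* of $c$. A slot *at position $i$ of $c$* is a child of the $i$-th node of the chain in its own forest. A slot at position 0 is a root.

**Main slots.** For each $c$, each forest has a slot of mass $(1-\eta)/M$ at position $Q_c$. These two slots are adjacent in $\Gamma$ and have no other neighbors.

**Link slots.** For each variable $x$ and each order in $\Pi$, the graph $\Gamma$ has a cycle. It is the concatenation, in that order, of one segment $z_0,\dots,z_{4Q-1}$ for every constraint $c$ containing $x$. The slot $z_k$ belongs to $F_1$ for even $k$ and to $G_1$ for odd $k$. The edge from $z_k$ to the next slot has *color* $k\bmod2$. For $1\le i\le Q_c$, put

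$$I_i=\{z_k\mid 2i-\alpha_{c,i}(x)\le k\le4Q-2i+1-\alpha_{c,i}(x)\}.$$

These intervals decrease with $i$. The position of $z_k$ is the largest $i$ with $z_k\in I_i$, or 0 if there is none. Each link slot has mass $\eta/(2MqQ|\Pi|)$.

In each forest the total mass is 1, of which $\eta$ is on link slots. Adjacent slots have equal mass, which we take as the mass of their edge.

A pair $(a,b)$ *respects* a pair $(u,v)$ if $u>a\Leftrightarrow v>b$. On a cycle of a variable $x$ of $c$, exactly two edges fail to respect the $i$-th option of $c$. They are the edges leaving $I_i$, and both have color $1-\alpha_{c,i}(x)$. All other edges of $\Gamma$ respect this option.

**Lemma 3.** *Let $\delta=\eta/(32qQ)$.*

1. *If the value is $\theta$, some morphism $F_1\to G_1$ consists of $\theta M$ options and a perfect matching of $\Gamma$.*
2. *Suppose that the value is at most $s$. Let $S$ be a set of options that belong to $rM$ different constraints. Every matching of $\Gamma$ whose edges respect $S$ has mass at most $1-\delta(r-s)$.*

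*Proof.* For 1, take an optimal assignment and the option it selects in each satisfied constraint. Match the main slots, and on each cycle of $x$ take the edges whose color is the value of $x$. All these edges respect all the chosen options.

For 2, keep one option of $S$ for each of the $rM$ constraints. Let $O_0(x)$ and $O_1(x)$ be the sets of constraints whose kept option gives $x$ the value 0 and 1, respectively. The majority assignment satisfies at most $sM$ constraints, so it disagrees with at least $(r-s)M$ kept options. Hence

$$\sum_x\min(|O_0(x)|,|O_1(x)|)\ge(r-s)M.$$

Delete the edges that fail to respect a kept option. Between consecutive deleted edges of different colors lies a path with an odd number of slots. Thus each alternation of $O_0(x),O_1(x)$ on a cycle of $x$ leaves a slot unmatched. By Lemma 2, at least $|\Pi|(r-s)M/8$ link slots are unmatched. Half of them belong to $F_1$, and these have mass at least $\delta(r-s)$. □

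### 3.3 Nesting the gadget

Define $F_H$ by hanging a copy of $F_{H-1}$ below each slot of $F_1$, and define $G_H$ likewise.

An *address* of level $j$ is a sequence $a=(a_1,\dots,a_j)$ of slots of $F_1$, or of $G_1$. Its mass is $\pi(a)=\prod_k\pi(a_k)$. For $j\ge1$ it names a slot of the nested forest. For $j<H$ it also names the copy of the gadget below that slot, the empty address naming the top copy. Addresses $a,b$ of the same level are *compatible* if $a_kb_k\in\Gamma$ for every $k$.

For compatible $a,b$, give weight $\pi(a)/M$ to the pair formed by $u_{c,i}$ in copy $a$ and $v_{c,i}$ in copy $b$. All other weights are zero. The partners of a node lie in different copies of one level, so they are incomparable.

**Lemma 4.** *If the value of the system is $\theta$, some morphism $F_H\to G_H$ has weight $\theta H$. If the value is at most $s$, every morphism has weight at most*

$$Q\left(1/\delta+sH+2\eta H\right).$$

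*Proof.* For the first claim, use Lemma 3(1) in the top copy, and recursively below each matched pair of slots. Every level contributes $\theta$.

For the second claim, let $\mu$ consist of pairs of positive weight. For a copy $a$ in $F_H$, let $r_a$ be the fraction of its $M$ chains that contain a matched node. Then

$$w(\mu)\le Q\sum_a\pi(a)r_a.\tag{1}$$

Let $\Gamma_j$ be the graph of compatible pairs of level $j$ that respect all pairs of $\mu$. The graph $\Gamma_0$ is a single edge. A node in a copy of level less than $j$ lies above everything in a copy of level $j$, or above nothing in it. This gives two facts.

- If $\mu$ matches a node of copy $a$ with a node of copy $b$, then $ab\in\Gamma_j$.
- Removing the last coordinates from an edge of $\Gamma_{j+1}$ gives an edge of $\Gamma_j$.

Call $a$ *pure* if its component in $\Gamma_j$ is a single edge. We bound the contributions of pure and other copies to (1) separately.

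*Pure copies.* Let $m_j$ be the maximum mass of a matching in $\Gamma_j$. We bound the part of a matching of $\Gamma_{j+1}$ that lies over each component of $\Gamma_j$.

Mass is constant on a component. By König's theorem, the component has a vertex cover with the same mass as its maximum matching. The one-step extensions of the addresses in this cover have the same total mass, and they cover every edge over the component. So no component gains mass.

If the component is a single edge $ab$, then $\mu$ matches copies $a$ and $b$ only with each other. Lemma 3(2) bounds the mass over this edge by $\pi(a)(1-\delta(r_a-s))$. Therefore

$$m_{j+1}\le m_j-\delta\sum_{a\text{ pure, of level }j}\pi(a)(r_a-s).$$

We have $m_0=1$ and $m_H\ge0$, and each level has total mass 1. Summing over $j$ gives

$$\sum_{a\text{ pure}}\pi(a)r_a\le1/\delta+sH.\tag{2}$$

*Other copies.* Suppose that $r_a>0$ and $a$ is not pure. We claim that the path from the root to slot $a$ passes a link slot after its last matched node. If the path has no matched node, the claim is that it passes a link slot somewhere.

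Suppose not. Let $u$ be the last matched node, in a copy of level $i$, and put $i=0$ if there is none. Then $a_{i+1},\dots,a_j$ are main slots. Since $r_a>0$, the address $a$ has a neighbor $b$ in $\Gamma_j$. The first $i$ coordinates of $b$ are determined because $b$ lies below $\mu(u)$. The others are determined because a main slot has only one neighbor. The same argument shows that $a$ is the only neighbor of $b$. So $a$ is pure, a contradiction.

Now draw $a_1,\dots,a_H$ independently from the slots of $F_1$ according to $\pi$. Call step $j+1$ a *hit* if $a=(a_1,\dots,a_j)$ is not pure and $a_{j+1}$ is the main slot of a chain of copy $a$ that contains a matched node. The expected number of hits is $(1-\eta)\sum_{a\text{ not pure}}\pi(a)r_a$.

Every hit passes through a matched node. By the claim, a link slot is drawn before the first hit and between any two hits. The expected number of link slots is $\eta H$, so

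$$\sum_{a\text{ not pure}}\pi(a)r_a\le\frac{\eta H}{1-\eta}\le2\eta H.\tag{3}$$

Eqs. (1)–(3) prove the lemma. □

### 3.4 The lower bound

We use the following theorem of Samorodnitsky and Trevisan (2000). For every fixed $k\ge2$, SAT reduces in polynomial time to Boolean constraint systems in which each constraint has at most $k^2+2k$ variables and at most $4^k$ satisfying assignments. Satisfiable formulas give value at least $1/2$, and unsatisfiable ones give value at most $2^{1-k^2}$.

**Theorem 1.** *It is NP-hard to approximate the maximum similarity of two unordered trees within any constant factor. For every $\varepsilon>0$, it has no polynomial-time $(\log n)^{1/2-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. Both statements hold when every label occurs once in each tree.*

*Proof.* Fix $k\ge5$, start from a formula of size $N$, and take the conjunctions of all $t$-tuples of constraints. This raises the value to the $t$-th power. Pad each conjunction with private variables that are required to be 0. The resulting system has

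$$M=N^{O(t)},\qquad q=t(k^2+2k),\qquad Q=4^{kt}.$$

Put $\eta=s=2^{-(k^2-1)t}$ and $H=\eta^{-2}$. By Lemma 4, the maximum weight is at least $2^{-t}H$ for satisfiable formulas, and at most $35qQ^2\sqrt H$ otherwise. The ratio of these bounds is

$$g=\frac{2^{(k^2-4k-2)t}}{35q}.$$

Multiplication by $(2MqQ|\Pi|/\eta)^H$ makes all weights integers. Lemma 1 then gives an instance whose size and construction time are $2^{O(Ht\log N)}$. Adding roots loses at most a factor of 2 in the gap.

For constant $t$ the reduction is polynomial, and $g\to\infty$ as $t\to\infty$. This proves the first statement.

For $t=\lceil\log\log N\rceil$ the reduction is quasi-polynomial. Since $t\log N\le4^t$, we have $\log n=O(2^{2k^2t})$. Hence

$$g\ge(\log n)^{(k^2-4k-2)/(2k^2)-o(1)},$$

and a sufficiently large $k$ proves the second statement. □

## 4 Approximation of distance

From here on, morphisms preserve labels, except under the general costs of Corollary 1.

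The algorithm compares two forests layer by layer, as does the estimate of Fukagawa, Akutsu, and Takasu (2009). It also balances the number of scales against the loss at each scale, in the manner of Ostrovsky and Rabani (2007). For ordered trees, where exact computation is polynomial, Hu et al. (2026) obtain the ratio $2^{O(\sqrt{\log n\log\log n})}$ in almost linear time. To reach the exponent $\sqrt{\log n}$, we must multiply the inherited error by only a constant at each scale.

### 4.1 Cancellation

Matching identical subtrees with each other is a known device in exact algorithms (Akutsu et al. 2011). We need the following form of it. The proof traces orbits, as in Garsia and Milne (1981).

**Lemma 5.** *$d(F+K,G+K)=d(F,G)$ for all forests $F,G,K$.*

*Proof.* The inequality $\le$ is clear. Given $\mu:F+K\to G+K$, start from a node of $F$ and apply $\mu$ repeatedly, identifying the two copies of $K$. The orbit reaches $G$ or stops at an unmatched node, and different orbits are disjoint. This defines a one-to-one partial mapping $F\to G$.

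The images of two comparable nodes lie in one tree, so their orbits reach $G$ at the same step if both reach it. The same holds for $\mu^{-1}$. Hence the mapping is a morphism. Following its unmatched nodes forward from $F$, or backward from $G$, leads to distinct unmatched nodes of $\mu$. □

Regard forests as elements of the free abelian group on isomorphism types of trees. By Lemma 5, $\|F-G\|=d(F,G)$ is well defined on this group.

Call a function a *gauge* if it is nonnegative, symmetric, subadditive and zero at 0. Both $\|x\|$ and $\min(R,\|x\|)$ are gauges. Subadditivity is constructive: take the union of the morphisms and cancel.

Let $\partial_u$ be $T_u$ minus the forest of proper descendants of $u$. Then $\|\partial_u\|=1$.

Fix an integer $b\ge4$, and let $L$ be least with $b^L>n$. Let $\mathcal T_i$ be the set of types of complete subtrees of the input that have fewer than $b^i$ nodes. Let $\mathbb G_i$ be the group they generate.

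**Definition 1.** *An $(R,\lambda)$-estimator on $\mathbb G_i$ is a gauge $\nu$ such that*

$$\min(R,\|x\|)\le\nu(x)\le\lambda\|x\|\quad(x\in\mathbb G_i),\qquad\nu(T)\le|T|\quad(T\in\mathcal T_i).$$

The last condition ensures that a few surplus trees are charged by their size, without the factor $\lambda$.

We construct estimators by induction on $i$, starting from $\mathbb G_0=\{0\}$.

### 4.2 Large nodes and strands

Fix $i\ge1$. A node $u$ is *large* if $|T_u|\ge b^{i-1}$, and *small* otherwise. A tree is large or small according to its root. A morphism is *balanced* if it never matches a large node with a small one.

**Lemma 6.** *A morphism of cost $k$ contains a balanced morphism of cost at most $3k$.*

*Proof.* Let $u$ be a maximal large node that is matched with a small node. Then $T_u$ has at most $b^{i-1}-1$ matched nodes. It has at least $b^{i-1}-1$ small nodes, namely those below a minimal large node. So $T_u$ has no more large nodes than unmatched nodes. Summing over such $u$ in both forests, at most $k$ pairs need to be removed. □

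A forest of trees from $\mathcal T_i$ is *narrow* if every antichain of its large nodes has at most $b$ elements. Each tree of $\mathcal T_i$ is narrow. A large node is *irregular* if its number of large children is not 1. A narrow tree has fewer than $2b$ irregular nodes.

If an interval of depths contains no irregular node, its large nodes form disjoint paths that span the interval. We call these paths *strands*.

**Lemma 7.** *Let $\mu$ be a balanced morphism between two trees, of cost at most $k$. Let $t\ge2k$ and $t'\ge t+k$. Suppose that neither tree has an irregular node at a depth in $[t-2k,t'+2k]$. Then there is a bijection $f$ between their strands such that $\mu$ sends every matched node of a strand $P$ with depth in $[t-k,t'+k]$ into $f(P)$.*

*Proof.* Matched nodes have equally many matched ancestors, so their depths differ by at most $k$. Every strand has a matched node at a depth in $[t,t']$. The images of the stated nodes of $P$ are large and comparable, and they lie in the interval. So they lie in one strand $f(P)$. Define $f'$ from $\mu^{-1}$ in the same way. Matched nodes with depth in $[t,t']$ show that $f$ and $f'$ are inverse to each other. □

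### 4.3 Comparison of narrow forests

Let $\Psi_s(\mu)$ be the number of unmatched small nodes.

**Lemma 8.** *Let $\nu$ be an $(R,\lambda)$-estimator on $\mathbb G_{i-1}$, and let $A,B$ be narrow forests. In polynomial time, with calls to $\nu$, one can compute a number $D(A,B)$ such that every balanced $\mu:A\to B$ satisfies*

$$\min(R,d(A,B))\le D(A,B)\le\lambda\Psi_s(\mu)+84b^4\Psi(\mu).$$

*Proof.* Return 0 if the forests are isomorphic. Otherwise add roots with a common label, and declare them large.

*Synchronized cuts.* For large nodes $u,v$ of the two trees and an integer $k\ge1$, we construct $k+1$ pairs of antichains. Measure depths from $u$ and $v$, and put $W=6bk$.

Among $4b$ consecutive intervals of $W+4k$ depths, starting at depth 1, choose one without irregular nodes. Write it as $[t-2k,t'+2k]$. It ends by depth $40b^2k$. The *core* of a strand consists of its $W$ nodes with depth in $[t,t']$.

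Join a strand of $T_u$ to a strand of $T_v$ if their cores have a bipartite matching of at least $W-3k$ pairs $(x,y)$ with $\bigl||T_x|-|T_y|\bigr|\le k$. This graph has at most $2b$ vertices. Choose a spanning forest of it, and one such matching for each edge of the spanning forest.

A *thread* of a component selects one core node from each of its strands, consistently with the chosen matchings. Threads are disjoint. Each edge eliminates at most $3k$ of the $W$ possible starting nodes, so there are at least $W-3k(2b-1)\ge k+1$ threads. Along a thread, subtree sizes differ by at most $(2b-1)k$.

For $p=1,\dots,k+1$, the $p$-th threads of all components form a pair of antichains $(U,V)$ below $u$ and $v$. We call these pairs the *synchronized cuts*.

*Recurrence.* Let $U$ be an antichain of large proper descendants of $u$. Among the proper descendants of $u$ outside $\bigcup_{x\in U}T_x$, let $e(u,U)$ be the number of large nodes, and let $Z(u,U)$ be the forest of small nodes. Define $D(u,v)$ as the minimum of

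$$2\cdot[\text{labels of }u,v\text{ differ}]+e(u,U)+e(v,V)+\nu\bigl(Z(u,U)-Z(v,V)\bigr)+\sum_{x\in U}D'(x,g(x)),\tag{4}$$

where

$$D'(x,y)=\min\bigl\{D(x,y')+\bigl||T_y|-|T_{y'}|\bigr|\;:\;y'\text{ large, and }y'\ge y\text{ or }y'\le y\bigr\}.$$

In (4), $(U,V)$ ranges over the empty pair, all pairs of singletons, and the synchronized cuts with $|U|=|V|$ for $k\le|A|+|B|$. The bijection $g:U\to V$ is optimized by bipartite matching. The table is filled in order of increasing $|T_u|$, and $D(A,B)$ is its entry for the new roots.

By induction and subadditivity, $D(u,v)\ge\min(R,d(T_u,T_v))$. For the new roots, (4) bounds $\min(R,d(A,B))$ in the same way.

*Upper bound.* Put $k=\Psi(\mu)$, and extend $\mu$ to the new roots. Call a matched large node a *fork* if it has at least two maximal matched large proper descendants. Each tree has at most $b-1$ forks.

For a large pair $(u,v)\in\mu$, let $s_u$ and $l_u$ count the unmatched small and large nodes in $T_u+T_v$. Let $\beta_u$ count the forks in $T_u$. We show by induction that

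$$D(u,v)\le\lambda s_u+l_u+84b^3k\beta_u.\tag{5}$$

If $U$ consists of matched nodes, then $\mu$ restricts to a morphism $Z(u,U)\to Z(v,\mu U)$. So

$$\nu\bigl(Z(u,U)-Z(v,\mu U)\bigr)\le\lambda\Bigl(s_u-\sum_{x\in U}s_x\Bigr).\tag{6}$$

If $u$ is not a fork, let $U$ be its set of maximal matched large proper descendants, and let $V=\mu U$. Then (5) follows from (4), (6) and the induction hypothesis.

If $u$ is a fork, one of the $k+1$ disjoint synchronized cuts $(U,V)$ has only matched nodes in $U$. Let $f$ be the bijection of Lemma 7. Each strand $P$ is joined to $f(P)$, as witnessed by the matched nodes of $P$ with depth in $[t+k,t'-k]$.

Let $g$ send the node $x\in U$ on $P$ to the node $y\in V$ on $f(P)$. These two nodes lie on one thread. Thus $\mu(x)$ and $y$ lie on one strand, and their subtree sizes differ by at most $2bk$. This has three consequences.

- $D'(x,y)\le D(x,\mu(x))+2bk$.
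- $Z(v,V)-Z(v,\mu U)$ is a signed sum of small trees of total size at most $2b^2k$. Its $\nu$-value is therefore at most $2b^2k$.
- Together with $e(u,U)+e(v,V)\le80b^3k$, these additional terms total at most $84b^3k$.

Since $\sum_{x\in U}\beta_x\le\beta_u-1$, Eq. (6) and the induction hypothesis give (5). At the roots, (5) implies the lemma. □

### 4.4 Comparison of arbitrary forests

**Lemma 9.** *There is an absolute constant $c$ such that, for all $0\le i,r\le L$, the group $\mathbb G_i$ has a $(b^r,\lambda_{i,r})$-estimator $\nu_{i,r}$ with*

$$\lambda_{i,r}=c\,b^5\,34^i\,2^r.$$

*Proof.* The case $i=0$ is trivial, so let $i\ge1$.

*Construction.* Let $P_t$ be the linear map that deletes from each tree its large nodes of depth less than $t$. We allow $t=\infty$, and $P_\infty$ maps $\mathbb G_i$ into $\mathbb G_{i-1}$. Let $C_tx$ be the part of $P_tx$ that consists of large trees, and put $S_h=\mathrm{id}-P_h$. For a tree $A$, the element $S_hA$ is the sum of $\partial_u$ over its large nodes of depth less than $h$.

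Put $t_0=0$ and $t_{r+1}=\infty$. For $1\le j\le r$, choose $t_j$ independently and uniformly from the integers in $[b^j,2b^j)$. With $h_j=t_{j+1}-t_j$, telescoping gives

$$x=P_\infty x+\sum_{j=0}^rS_{h_j}(C_{t_j}x).\tag{7}$$

For each $j$, form a graph whose vertices are 0 and the large trees of $\mathcal T_i$. Write $h=h_j$ and $r_j=\min(r,j+3)$. There are three kinds of edges.

1. $A$ is joined to 0. The length is the number of large nodes of $A$ of depth less than $h$, or $b^r$ if that is smaller. This length is always at most $2b^{j+2}$.
2. If the root of $A$ has exactly one large child $u$, then $A$ is joined to $T_u$ with length $b+1$.
3. $A$ is joined to $B$ with length $D(A,B)+D(P_hA,P_hB)$, where $D$ is given by Lemma 8 for $\nu_{i-1,r_j}$.

Let $E_j(y)$ be the least total length of a list of oriented edges $(A,B)$ whose differences $A-B$ sum to $y$. This is a minimum-cost flow problem, and $E_j$ is a gauge. Define

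$$\bar E_j(x)=\mathbb E\,E_j(C_{t_j}x),\qquad\nu_{i,r}(x)=\nu_{i-1,r}(P_\infty x)+\sum_{j=0}^r\bar E_j(x).\tag{8}$$

These are gauges too. Using only edges of the first kind gives $\nu_{i,r}(T)\le|T|$.

*Lower bound.* We check that every edge $(A,B)$ has length at least $\min(b^r,\|S_h(A-B)\|)$. This is clear for the first kind. For the second kind, $S_h(A-B)$ is a signed sum of at most $b+1$ elements $\partial_u$. For the third kind, Lemma 8 gives the bound with $b^{r_j}$ in place of $b^r$. If $r_j<r$, this makes no difference, because

$$\|S_h(A-B)\|\le2bh\le4b^{j+2}\le b^{r_j}.$$

Eq. (7) now gives $\nu_{i,r}(x)\ge\min(b^r,\|x\|)$.

*Upper bound.* Write $x=F-G$. By Lemma 6, there is a balanced $\mu:F\to G$ with $\Psi(\mu)\le3\|x\|$. Restricting it to small nodes gives $\|P_\infty x\|\le\Psi(\mu)$.

The gauge $\bar E_j$ vanishes on small trees. Apart from small trees, $x$ is a sum of two types of terms:

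- $\pm\partial_u$ for each unmatched large node without a matched ancestor;
- $T_u-T_v$ for each maximal large pair $(u,v)\in\mu$.

We bound these separately, using $\Pr[t_j=t]\le b^{-j}$. For either type, edges of the first kind always give the bound $2b\cdot2b^{j+2}=4b^{j+3}$.

For the first type, $C_t\partial_u=C_tT_u-C_{t+1}T_u$. If $T_u$ has no irregular node at depth $t_j$, edges of the second kind give cost at most $b(b+1)$. The other case has probability at most $2b\cdot b^{-j}$. So $\bar E_j(\partial_u)=O(b^4)$.

For the second type, let $k$ be the cost of $\mu$ within $T_u+T_v$. The term is zero if $k=0$, so assume $k\ge1$. With probability at most $24bk\cdot b^{-j}$, an irregular node has depth in $[t_j,t_j+5k]$. This case contributes $O(b^4k)$.

Otherwise, apply Lemma 7 with $t=t_j+2k$ and $t'=t+k$. On each strand $P$ of $T_u$, choose a matched node $y$ with depth in $[t,t']$. Walk from the top of $P$ to $y$ by edges of the second kind, cross to $\mu(y)$ by an edge of the third kind, and walk to the top of $f(P)$. The walks cost $O(b^2k)$ in total.

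Let $k_y$ be the cost of $\mu$ within $T_y+T_{\mu(y)}$, so that $\sum_yk_y\le k$. Restrict $\mu$ to $P_hT_y$ and $P_hT_{\mu(y)}$. A node that loses its partner is large and has depth in $[h,h+k_y)$. The restriction therefore has cost at most $(2b+1)k_y$, and it has at most $k_y$ unmatched small nodes. By Lemma 8, the crossing has length at most $(2\lambda_{i-1,r_j}+O(b^5))k_y$.

Adding all terms gives

$$\nu_{i,r}(x)\le3\Bigl(\lambda_{i-1,r}+\sum_{j=0}^r\bigl(2\lambda_{i-1,r_j}+O(b^5)\bigr)\Bigr)\|x\|.$$

The constant in $O(b^5)$ does not depend on $c$. Since $\sum_j2^{r_j}\le5\cdot2^r$, the coefficient is at most $33\lambda_{i-1,r}+O((r+1)b^5)$. For large enough $c$, this is at most $\lambda_{i,r}$. □

The smaller caps $b^{r_j}$ make the last sum geometric. With one common cap, every scale would lose a factor proportional to the number of layers.

### 4.5 The algorithm

> **Approximation of edit distance**
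>
> **Input:** Forests $F,G$ with $n$ nodes in total.
>
> **Output:** A morphism $F\to G$.
>
> 1. Put $b=2^{2+\lceil\sqrt{\log n}\rceil}$.
> 2. For $i=1,\dots,L$, tabulate the edge lengths of Lemma 9 for all $r$, $j$ and $h$.
> 3. Evaluate $\nu_{L,L}(F-G)$ and recover a morphism of at most that cost.

**Theorem 2.** *The edit distance of unordered trees has a deterministic polynomial-time $2^{O(\sqrt{\log n})}$-approximation.*

*Proof.* Since $d(F,G)\le n<b^L$, Lemma 9 gives

$$d(F,G)\le\nu_{L,L}(F-G)\le c\,b^5\,68^L\,d(F,G),$$

and $L=O(\sqrt{\log n})$.

The term $\bar E_j$ depends only on $(t_j,t_{j+1})$, which has at most $(bn)^2$ values, so it can be computed exactly. Given the tables, (8) requires polynomially many flow computations and a single recursive evaluation. There are polynomially many table entries, and Lemma 8 computes each of them from the previous scale. All arguments have size $O(n)$, and all denominators divide $b^{2L^2}$.

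By induction, every value below its cap comes with a morphism of no greater cost. In (4), combine the morphisms for the minimizing choice. In (8), choose $t_1,\dots,t_r$ to minimize the sum, which is a shortest-path problem. Then combine the morphisms for the edges of the flows, using (7) and Lemma 5. An edge of the third kind with length at least $b^{r_j}$, where $r_j<r$, is realized by its at most $2bh$ deletions. If the final value is at least $b^L$, output the empty morphism. □

The distances of Shin and Shepard (2020) allow general costs. A morphism need not preserve labels: it pays $\psi(\ell,\ell')$ for a matched pair and $\psi(\ell,\bot)$ for an unmatched node.

**Corollary 1.** *Let $\psi$ be a rational pseudo-metric on the labels and $\bot$, given with the input. A randomized polynomial-time algorithm finds a $2^{O(\sqrt{\log n})}$-approximate morphism with probability at least $1/2$.*

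*Proof.* We may assume that $n$ is large. Identify labels at distance zero, delete nodes identified with $\bot$, and test for isomorphism. If the optimum is positive, try every value $\omega$ for the cost of its most expensive operation.

Replace $\psi$ by the metric $\psi_1=\min(n^3,\lceil n\psi/\omega\rceil)$. For the right $\omega$, the new optimum is at most $n^2$, and at most $2n/\omega$ times the old one. An approximation within a factor less than $n$ uses no truncated cost. So it suffices to approximate under $\psi_1$.

By Fakcharoenphol, Rao, and Talwar (2004), one can sample successively coarser partitions $\mathcal P_0,\dots,\mathcal P_J$, with $2^J=O(n^3)$, such that

$$\psi_2(\ell,\ell')=\sum_{j:\ \mathcal P_j\text{ separates }\ell,\ell'}2^j$$

satisfies $\psi_2\ge\psi_1$ and $\mathbb E\psi_2=O(\log n)\psi_1$.

Replace a node labeled $\ell$ by a path of *blocks*, one for each $j$ that separates $\ell$ from $\bot$, in decreasing order of $j$. Block $j$ has $2^j$ nodes, labeled $(j,\mathcal P_j(\ell),p)$ for $0\le p<2^j$. The new forests have $O(n^4)$ nodes. Their distance is at most twice the optimum under $\psi_2$. Apply Theorem 2 to them.

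To decode the result, represent each block $j$ by its node $p=z\bmod2^j$, for one integer $z\in[0,2^J)$. Representatives can match only representatives. For the best $z$, the blocks with unmatched representatives have total length at most the cost found. Match $u$ with $v$ when the representatives of their first blocks match. A first block can match only a first block, because the partitions are nested.

An unmatched node costs at most twice the length of its first block. Now let $u,v$ be matched, and let $j$ be the highest index that separates their labels. If block $j$ of $u$ is matched, its partner belongs to a proper descendant of $v$. Preservation of order then leaves block $j$ of $v$ unmatched. In either case an unmatched block pays at least half of the substitution cost.

So decoding loses a factor of at most 2, and Markov's inequality completes the proof. □

## 5 Optimality of the distance algorithm

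We reduce from Max-Cut. By Berman and Karpinski (1999), there is a constant $0<\gamma<1$ for which the following problem is NP-hard. The input is a cubic graph on $N$ vertices and integers $U,U'$ with $U+\gamma N\le U'\le3N/2$. One must distinguish whether some cut leaves at most $U$ edges uncut, or every cut leaves at least $U'$ edges uncut.

### 5.1 One step of amplification

A *node of weight $W$ named $a$* stands for a path labeled $(a,1),\dots,(a,W)$, with its children attached at the bottom. Names will not repeat along a chain. So the path can be matched into only one other path, and a partial match can be completed. An optimal morphism therefore matches it entirely or not at all.

Given forests $A,B$ and positive integers $m,\Delta$, put $\Omega=12mN\Delta$. An *atom* with coordinate $c$ is a node of weight $\Omega$ named $c$, placed above a copy of $A$ (value 0) or of $B$ (value 1). Labels inside atoms are private to their coordinate.

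For each vertex $v$ and each $0\le p<2m$, construct a tree $X_{v,p}$. Its *top* is a node of weight $3\Delta$ named $(v,\mathrm{top})$, with the following children.

- For each edge $e\ni v$ and each $1\le i<2m$, an atom with coordinate $(e,i)$ and value $[p\ge i]$.
- A *base* of weight $\Omega$ named $(v,\mathrm{base})$, above $6m$ atoms with distinct coordinates private to $v$. Their values form six copies of $1^p0^{m-p}$ if $p\le m$, and of $0^{p-m}1^{2m-p}$ otherwise.

Two bases thus differ in six times as many atoms as the distance between their indices on the cycle $\mathbb Z_{2m}$.

The forest $A'$ consists of the $X_{v,p}$ with even $p$, and one loose atom of value 1 for each $(e,i)$. The forest $B'$ consists of those with odd $p$, and one loose atom of value 0 for each $(e,i)$.

**Lemma 10.** *Put $K=(9m-3)N+(2m-1)U'$.*

1. *If some cut leaves at most $U$ edges uncut, then $d(A',B')\le(9mN+(2m-1)U)\,d(A,B)+6N\Delta$.*
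2. *If every cut leaves at least $U'$ edges uncut and $d(A,B)\ge\Delta$, then $d(A',B')\ge K\Delta$.*

*Proof.* For 1, match $X_{v,2j}$ with $X_{v,2j+1}$ when $v$ is on the first side of the cut. On the second side, match $X_{v,2j}$ with $X_{v,2j-1}$ for $j\ge1$. There, also delete the tops of $X_{v,0}$ and $X_{v,2m-1}$, and match their bases. Each vertex incurs at most $9m$ mismatches of atoms, and at most $6\Delta$ for deletions.

Deleting the tops releases atoms of value 0 in $A'$ and of value 1 in $B'$. The loose and released atoms of coordinate $(e,i)$ then match exactly if $e$ is cut, and with one mismatch otherwise.

For 2, note that $K\Delta\le\Omega$, so we may assume that all bases and all roots of atoms are matched. The bases pair the even indices of each vertex with its odd indices. In each pair, the tops are either matched together or both unmatched. We call the pair *closed* or *open* accordingly. We count costs in units of $\Delta$.

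Route each pair $P=(p,p')$, with $p$ even, along a shortest arc of $\mathbb Z_{2m}$. Let $\phi_P(i)\in\{0,\pm1\}$ be its signed crossing from $i-1$ to $i$. For $1\le i<2m$,

$$[p\ge i]-[p'\ge i]=\phi_P(0)-\phi_P(i).$$

Over the open pairs of $v$, let $y_v$ be the sum of $\phi_P(0)$, let $\epsilon_v(i)$ be the sum of $\phi_P(i)$, and let $\Lambda_v$ be the total arc length. Then $\sum_{i\ge1}|\epsilon_v(i)|\le\Lambda_v$. There are three disjoint contributions to the cost.

*Tops and bases.* A closed pair costs at least 6. An open pair costs at least 6 plus six times its arc length. So $v$ contributes at least $6m+6\Lambda_v$.

*Atoms $(e,i)$ in closed pairs.* The sum of $[p'\ge i]-[p\ge i]$ over all pairs of $v$ is $[i\text{ odd}]$. Over the closed pairs it is therefore $[i\text{ odd}]+y_v-\epsilon_v(i)$. So $v$ contributes at least

$$3\bigl(m|1+y_v|+(m-1)|y_v|-\Lambda_v\bigr)\ge3(m-1)-3\Lambda_v.$$

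*Loose and released atoms.* For $e=uv$, the numbers of these atoms with coordinate $(e,i)$ and value 1 on the two sides differ by $1+y_u+y_v-\epsilon_u(i)-\epsilon_v(i)$. In total they contribute at least

$$(2m-1)\sum_{uv}|1+y_u+y_v|-3\sum_v\Lambda_v.$$

The parities of the $y_v$ define a cut, and each uncut edge has $|1+y_u+y_v|\ge1$. Adding the three contributions cancels the $\Lambda_v$ and gives at least $K$. □

### 5.2 The lower bound

**Theorem 3.** *It is NP-hard to approximate the edit distance of unordered trees within any constant factor. For some $c>0$, it has no polynomial-time $2^{c\sqrt{\log n}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

*Proof.* Let $A_0,B_0$ be single nodes with different labels. Apply the construction $H$ times, with $m=\lceil4/\gamma\rceil2^H$, using $\Delta_h=2K^h$ for the pair $(A_h,B_h)$. Put $\theta_h=d(A_h,B_h)/\Delta_h$, so that $\theta_0=1$.

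If every cut leaves at least $U'$ edges uncut, Lemma 10(2) gives $\theta_H\ge1$.

In the other case, we use $6mN\le K\le12mN$ and $9mN+(2m-1)U\le K-\gamma mN$. Lemma 10(1) gives $\theta_{h+1}\le(1-\gamma/12)\theta_h+1/m$. Hence

$$\theta_H\le(1-\gamma/12)^H+\frac{12}{\gamma m}\le4(1-\gamma/12)^H.$$

The total sizes satisfy $n_{h+1}=O(Nm^2)(n_h+12mN\Delta_h)$, so $n_H=2^{O(H(H+\log N))}$.

Constant $H$ proves the first statement. For $H=\lceil\log N\rceil$, the size is $N^{O(\log N)}$ and the gap is $2^{\Omega(H)}=2^{\Omega(\sqrt{\log n_H})}$. □

## 6 Future work

For similarity, our bounds do not identify the exponent of $\log n$, which lies between $1/2$ and $1$. Lemma 4 shows why our construction stops at $1/2$: it balances the term $1/\delta$, proportional to $1/\eta$, against the term $\eta H$ caused by mixing. The construction also uses an unbounded alphabet, and we leave similarity over a fixed alphabet open.

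For distance, the remaining questions are the constant in the exponent and the running time, which we have not tried to optimize.
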